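# Higher-order Bayesian Committee Machine: A Square-root Law for the Size of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation models run Bayesian inference on small subsets of the data and combine the results. We determine, up to logarithmic factors, how small the subsets can be if one rule is to recover the full-data prediction for every model.

We assume that $n$ conditionally independent observations are drawn from the model, and that their information gain is at most a known number $I$. An expert may raise its likelihood terms to fractional powers. It reports exactly its marginal likelihood and its posterior for the target. We construct a higher-order version of the generalized robust Bayesian committee machine that has expected total variation error $\delta$ with experts of $O(\sqrt{n(I+2)\log(n/\delta)/\delta})$ points. Nothing else is assumed about the prior or the likelihood.

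Conversely, for $C\log^2n\le I\le n$, any rule valid for all such models needs experts of size $\Omega(\sqrt{nI}/\log^{3/2}n)$. Without fractional powers it needs $\Omega(n^{2/3}/\log n)$ points, counted with repetition, even for $I=O(\log n)$. The law concerns expert size rather than running time: our committee has superpolynomially many members.

## 1. Introduction

Gaussian process (GP) models supply a posterior distribution for the latent function at any test input (Rasmussen & Williams, 2006). Direct inference has cubic cost in the training size $n$, and non-Gaussian likelihoods add to the burden. Sparse approximations respond by summarizing the data with inducing variables (Titsias, 2009).

Aggregation models keep the model intact and give each expert only part of the data. Examples are the product of experts (PoE) (Hinton, 2002; Cao & Fleet, 2014), the Bayesian committee machine (BCM) (Tresp, 2000; Deisenroth & Ng, 2015) and nested Kriging (Rullière et al., 2018). In the generalized robust BCM (GRBCM) of Liu et al. (2018), all experts share a random *communication subset*. The analysis of GRBCM takes experts of at least order $\sqrt n$ points and asks whether the aggregate converges to the truth.

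A single expert of growing size can also converge to the truth. A committee is meant to deliver the accuracy and the uncertainty of the *full-data posterior*. Averaging attains full-data accuracy in regular parametric models (Zhang et al., 2013; Li et al., 2017). Rescaled GP experts attain optimal rates under spectral conditions (Szabó & van Zanten, 2019; Hadji et al., 2022). On the other hand, variance-based rules can be inconsistent (Bachoc et al., 2017). These results concern particular rules and model classes. They leave open what the predictions of small experts determine in general.

We answer this question in three steps, for well-specified models with information gain at most $I$ and exact reports.

1. For $C\log^2n\le I\le n$, no rule works for all such models with experts of size below $c\sqrt{nI}/\log^{3/2}n$ (Proposition 1).
2. If experts can repeat observations but cannot weight them fractionally, the lower bound rises to order $n^{2/3}/\log n$ (Proposition 2).
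3. With fractional weights, a higher-order GRBCM recovers the full posterior of the target, to any fixed expected total variation error, from experts of size $O(\sqrt{n(I+2)\log n})$ (Proposition 3). Repetitions alone suffice, up to a further logarithmic factor, if likelihoods are bounded above and below (Proposition 4).

The closest mathematical precedent is approximate inclusion–exclusion (Linial & Nisan, 1990; Kahn et al., 1996). The probabilities of intersections of at most $m$ among $n$ events determine the probability of the whole intersection within $\exp(-\tilde\Omega(m^2/n))$. That is the case of likelihoods with values in $\{0,1\}$. With noisy observations the marginal likelihood is typically $e^{-\Theta(n)}$, and this additive error gives no information. The main work below is to make the required accuracy depend on $I$ instead, for likelihoods that may vanish or be unbounded.

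## 2. Aggregation models revisited

### 2.1 Experts and their reports

A *model* has a parameter $\theta\sim\Pi$ and a target $\xi=\xi(\theta)$ with values in a space $\Xi$. Given $\theta$, the observations $\mathcal D=(z_1,\dots,z_n)$ are independent with densities $p_i(z_i|\theta)$. All spaces are standard Borel, and densities are jointly measurable. In GP regression, $\theta=f$ and $z_i=y_i$, the inputs are arbitrary, and $\xi$ may be $f(x_*)$.

The *information gain* is the mutual information $I(\theta;\mathcal D)$. We write $P_{\rm full}$ for the law of $\xi$ given $\mathcal D$. Throughout, $c$ and $C$ are positive absolute constants.

An *expert* is a weight vector $w\in[0,\infty)^n$. It reports the evidence

$$Z_w=\int\prod_i p_i(z_i|\theta)^{w_i}\,\Pi(d\theta),\qquad 0^0=1,$$

and the law $P_w$ of $\xi$ under the corresponding posterior. Its *size* is the number of nonzero weights. For $w\in[0,1]^n$ we have $0<Z_w<\infty$ almost surely. In GP regression, weight $w_i$ amounts to noise variance $\sigma^2/w_i$.

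An expert is *plain* if its weights are integers. Its *length* is then $\sum_iw_i$. A predictor that accepts only a list of examples, such as an ideal prior-fitted network (Müller et al., 2022), supplies plain experts.

### 2.2 Prediction aggregation

A *committee* chooses experts, possibly at random and adaptively, and turns their reports into a probability distribution $P_{\mathcal A}$. It has no other access to the model. PoE, BCM and GRBCM use

$$P_{\mathcal A}\propto\prod_wP_w^{\beta_w}.\tag{1}$$

If experts report densities for the whole parameter, a product of this form is exact (see Neiswanger et al., 2014). The difficulty is that multiplication does not commute with marginalization to the target.

**Definition 1.** *A committee is $\delta$-exact on a model if $\mathbb E\,{\rm TV}(P_{\mathcal A},P_{\rm full})\le\delta$. The expectation is over data drawn from the model and the randomness of the committee.*

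For $\xi=f(x_*)$, this requires the correct location, width and shape on the shrinking scale of the full posterior.

### 2.3 Discussions of possible aggregations

The first result restricts every committee, including one that sees all the data and knows that the model is one of two candidates.

**Proposition 1.** *Let $n\ge C$ and $C\log^2n\le I\le n$. In each case below there are two models with conditionally i.i.d. observations, information gain at most $I$, and target $\xi\in\{-1,1\}$. They have the same data distribution and the same evidences, and their full predictions are at expected total variation distance at least $0.98$.*

*(i) If $m\le c\sqrt{nI}/\log^{3/2}n$, every expert of size at most $m$ reports the uniform distribution in both models. Hence no committee of such experts is $\delta$-exact on both for $\delta<0.49$.*

*(ii) If $\sqrt{nI}\le m\le cn/\log^2n$, then with probability at least $0.99$ every expert of size at most $m$ reports a mean of absolute value at most*

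$$\varepsilon_m=\exp\Big(-\frac{c\,nI}{m\log^3n}\Big).$$

The proof is in Appendix A.

**Remark 1.** In case (ii), if $\varepsilon_m\le1/2$, the log-odds of (1) are at most $3\varepsilon_m\sum_w|\beta_w|$ in absolute value. A product rule therefore needs total weight of order $1/\varepsilon_m$. Any other successful rule must likewise respond to changes of size $\varepsilon_m$ in the reports.

Plain experts face a polynomially higher barrier.

**Proposition 2.** *For $n\ge C$ there are two conditionally i.i.d. models with information gain $O(\log n)$ such that no committee of plain experts of length at most $cn^{2/3}/\log n$ is $\delta$-exact on both for $\delta<0.49$. This remains true if experts may be given synthetic observations.*

The proof is in Appendix B.

## 3. Higher-order Bayesian committee machine

### 3.1 HBCM

GRBCM treats the remaining subsets as independent given the communication subset and the target. The higher-order Bayesian committee machine (HBCM) keeps the shared subset and accounts for interactions among up to $k$ further points.

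Fix a bound $I$ on the information gain, an accuracy $\delta\in(0,1)$ and an integer $1\le n_c\le n/2$. Put

$$\eta=\frac{\delta}{12n},\quad \Gamma=\log\frac e\eta,\quad \lambda=\frac{n_c}{68\,n\Gamma},\quad L=\frac{14(I+2)}\delta,\quad k=\Big\lceil\frac{5L}\lambda\Big\rceil.\tag{2}$$

The construction has three parts.

- (*Communication expert*) Draw disjoint index sets $a$ and $b$ of size $n_c$ uniformly at random. The communication expert $w^c$ has weight $1$ on $a$, weight $1/2$ on $b$, and weight $0$ elsewhere. Let $\mathbb E_c$ denote expectation under its posterior.

- (*Remaining likelihood*) Let $\Pi_a$ be the posterior given the points in $a$. For $i\notin a$ define
$$q_i=\int p_i(z_i|\theta)\,\Pi_a(d\theta),\qquad r_i(\theta)=\frac{p_i(z_i|\theta)}{q_i}.$$
With $c_i=1/2$ on $b$ and $c_i=1$ otherwise, set
$$H(\theta)=-\sum_{i\notin a}c_i\log\big(r_i(\theta)+\eta\big).$$
Ap from the floor $\eta$, multiplication by $e^{-H}$ turns the communication posterior into the full posterior.

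- (*Interactions of order $k$*) Let $\mathcal L_j$ be the Laguerre polynomials and $s=(1+2\lambda)^{-1}$. Define a polynomial and a family of signed measures on $\Xi$ by
$$R(u)=(1-s)\sum_{j=0}^ks^j\mathcal L_j(2\lambda u),\qquad A_h(F)=e^{-h}\,\mathbb E_c\big[1_F(\xi)R(H-h)\big].\tag{3}$$

Among integers $|h|\le2L/\lambda$, the committee selects $\hat h$ to maximize

$$A_h(\Xi)-2\Delta_h,\qquad \Delta_h=s^ke^{L-(1+\lambda)h}.\tag{4}$$

It outputs the normalized positive part of $A_{\hat h}$, or any distribution if that part is zero. It estimates the marginal likelihood by

$$\hat p=A_{\hat h}(\Xi)\,Z_{w^c}\prod_{i\notin a}q_i^{c_i}.$$

Each term in the expansion of (3) involves the communication subset and at most $k$ other points. Appendix C shows that $A_h$ can be evaluated to any prescribed accuracy by a finite signed mixture

$$\sum_u\gamma_{u,h}\,\frac{Z_{w^c+u}}{Z_{w^c}}\prod_iq_i^{-u_i}\;P_{w^c+u},\tag{5}$$

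where each $u$ has at most $k$ nonzero entries and $w^c+u\in[0,1]^n$. The $q_i$ are themselves ratios of reported evidences. HBCM uses (5) with error at most $e^{-L-L/\lambda}$ in variation norm.

**Proposition 3.** *On every model with information gain at most $I$, HBCM satisfies*

$$\mathbb E\,{\rm TV}(P_{\mathcal A},P_{\rm full})\le\delta,\qquad \mathbb E\min\Big\{1,\Big|\frac{\hat p}{p(\mathcal D)}-1\Big|\Big\}\le\delta.$$

*It consults finitely many experts, with weights in $[0,1]$ and size at most $2n_c+k$, where*

$$k=O\Big(\frac n{n_c}\cdot\frac{I+2}{\delta}\log\frac n\delta\Big).$$

*In particular, a $\delta$-exact committee exists with experts of size*

$$O\Big(\sqrt{n(I+2)\log(n/\delta)/\delta}\Big).$$

The proof is in Appendix C.

**Remark 2.** For fixed $\delta<0.49$ and $C\log^2n\le I\le n$, Propositions 1 and 3 show that the smallest universally sufficient expert size is $\tilde\Theta(\sqrt{nI})$. Propositions 2 and 3 show that fractional weights can save a power of $n$.

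**Remark 3.** The two halves of the communication subset have different tasks. Conditioning on $a$ leaves little information in a typical remaining point. The half-weighted points in $b$ give $H$ an exponential moment, which controls the polynomial in (3) far from the true parameter.

When likelihoods are bounded on both sides, plain experts are enough.

**Proposition 4.** *Fix $\gamma\in(0,1)$. There is a committee of plain experts of length*

$$O_\gamma\big(\sqrt{n(I+2)/\delta}\,\log(n/\delta)\big)$$

*that is $\delta$-exact on every model with information gain at most $I$ and all likelihood values in $[\gamma,1]$.*

The proof is in Appendix D.

### 3.2 Complexity

Increasing $n_c$ lowers the interaction order in inverse proportion. The expansion (5) nevertheless involves up to $(n+1)^k$ subsets. We give no explicit bound on the number of weight vectors per subset, and we assume exact reports. HBCM is therefore not a fast algorithm. Remark 1 shows that high sensitivity to the reports is inherent in universal rules over the range it covers. The lower bounds do not restrict methods specialized to Gaussian models.

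## 4. Gaussian process examples

Let $f$ be a GP with Gram matrix $\mathbf K$ at arbitrary inputs. Suppose that $y_i$ has density $p(\cdot|f(x_i))$, where

$${\rm KL}\big(p(\cdot|u)\,\|\,p(\cdot|v)\big)\le\frac{(u-v)^2}{2\sigma^2}.$$

This covers Gaussian regression, and logistic classification with $\sigma^2=4$.

Introduce an auxiliary observation $g=f(X)+\mathcal N(0,\sigma^2\mathbf I)$. We have $I(f;y)\le I(f;g)+I(f;y|g)$. The last term is at most the expected divergence from the likelihood at $f(X)$ to the likelihood at $\mathbb E[f(X)|g]$. Hence

$$I(f;y)\le\tfrac12\log\det(\mathbf I+\sigma^{-2}\mathbf K)+\tfrac12{\rm tr}\big[\mathbf K(\mathbf K+\sigma^2\mathbf I)^{-1}\big]\le\log\det(\mathbf I+\sigma^{-2}\mathbf K).$$

A prior over $N_0$ kernels adds at most $\log N_0$ to the largest of these bounds.

For a fixed squared exponential kernel on $[0,1]^d$, the log-determinant is $O(\log^{d+1}n)$ for every design (Srinivas et al., 2010). At fixed accuracy, experts of size $O(\sqrt n\log^{d/2+1}n)$ thus recover the full latent predictive distribution and the marginal likelihood. Up to logarithms, this is the smallest expert size allowed by the condition $\lim n/M^2>0$ that Liu et al. (2018) impose on the number $M$ of experts.

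## 5. Conclusions

For well-specified models and exact reports from fractionally weighted experts, universal aggregation becomes possible at size $\sqrt{nI}$, up to logarithms and in the range of Remark 2. A shared random subset with higher-order corrections attains this size.

Two questions remain open. One is the optimal length of plain experts without likelihood bounds, for which Proposition 2 gives only a lower bound. The other is which model classes admit exact committees with polynomially many members.

## A. Proof of Proposition 1

The following lemma is a variant of the dual polynomial for OR (Špalek, 2008). Using such polynomials to hide a bit follows Bogdanov et al. (2016). The second-moment bound keeps the information gain small.

**Lemma A.** *Let $N\ge4$ and $\epsilon=(4\sum_{j\le N}1/j)^{-1}$. Suppose $t^2-\epsilon t\le x_t\le t^2$ for $t=0,\dots,N$. There is a distribution on $\{0,\dots,N\}$ with $\mathbb Et^2\le C_0$, an absolute constant, such that*

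$$\mathbb E[(-1)^tg(x_t)]=0$$

*for every polynomial $g$ of degree at most $N/2$.*

*Proof.* Let $\ell$ be the largest odd integer at most $N/4$, so that $\ell\ge N/12$. With $T_\ell$ the Chebyshev polynomial, set

$$S(x)=\Big(\frac{T_\ell(\sqrt x/N)}{\sqrt x/N}\Big)^4,\qquad G_t=\prod_{j\ne t}|x_t-x_j|.$$

Then $S$ is a polynomial of degree $2\ell-2$. It satisfies $S(0)=\ell^4$ and $0\le S(x)\le N^4/x^2$ on $(0,N^2]$.

Take $\Pr(t)\propto S(x_t)/G_t$. The required expectation is a multiple of the $N$th divided difference of $Sg$. It vanishes because $\deg(Sg)<N$.

Each ratio $|x_t-x_j|/|t^2-j^2|$ is within $\epsilon/|t-j|$ of one, and these deviations sum to at most $1/2$. So $G_t$ is within a factor two of $\prod_{j\ne t}|t^2-j^2|$. That product equals $(N!)^2$ at $t=0$. For $t\ge1$ it equals $(N-t)!(N+t)!/2\ge(N!)^2/2$.

Thus $G_0/G_t\le8$. Since $x_t\ge3t^2/4$, we obtain $\Pr(t)\le\Pr(t)/\Pr(0)\le Ct^{-4}$ for $t\ge1$. ∎

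**The models.** Put $\Lambda=4\log(400n)$ and $B=\lfloor I/(C_1\log^2n)\rfloor$, with $C_1$ a large constant. Let $N\ge4$ satisfy $\Lambda BN^2\le n/2$. Draw $t_1,\dots,t_B$ independently from Lemma A with $x_t=t^2$, and set $\pi_t=\Lambda Bt^2/n$.

The input space has $B$ blocks of $100n^2$ points each. Every point of block $j$ independently receives a permanent label with law Bernoulli$(\pi_{t_j})$. The parameter consists of the $t_j$ and all the labels. An observation is a uniform input together with its label. The targets in the two models are $\pm(-1)^{t_1+\dots+t_B}$.

A label equals one with probability at most $C_0\Lambda B/n$. The information gain is at most the sum of the entropies of the observed labels. This is $O(\Lambda B\log n)$, and hence at most $I$ when $C_1$ is large.

**The full prediction.** With probability at least $1-1/200$ no input repeats. We can therefore couple the data to a sample in which the number $Y_j$ of ones in block $j$ is binomial with mean $\mu_j=\Lambda t_j^2$, given the $t_j$.

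Chernoff's bound and $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$ give

$$\Pr\big(|\sqrt{Y_j}-\sqrt{\mu_j}|\ge\sqrt\Lambda/2\big)\le2e^{-\Lambda/4}.\tag{6}$$

Rounding $\sqrt{Y_j/\Lambda}$ thus recovers all the $t_j$ with probability at least $0.99$. It follows that $\mathbb E\,|\mathbb E[\xi|\mathcal D]|\ge0.98$. This is the expected distance between the two full predictions.

**The experts.** The likelihood of a point is a constant times an indicator, so its positive weight does not affect the posterior. Blocks remain independent under every expert's posterior. Up to sign, the reported mean is therefore a product over blocks of

$$\frac{\mathbb E[(-1)^t\pi_t^{\,u}(1-\pi_t)^v]}{\mathbb E[\pi_t^{\,u}(1-\pi_t)^v]},\tag{7}$$

where $u$ and $v$ count the expert's distinct inputs in that block with labels one and zero.

For (i), take $N=\lfloor\sqrt{n/(2\Lambda B)}\rfloor$. If $m\le BN/2$, some block has $u+v\le N/2$, and its factor vanishes by Lemma A. We have $BN/2\ge c\sqrt{nI}/\log^{3/2}n$. A committee then receives identical reports in both models. By the triangle inequality, its expected error is at least $0.49$ in one of them.

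For (ii), take $\kappa=\lfloor n/(1024\Lambda m)\rfloor$ and $N=4\kappa$. The assumed range of $m$ ensures $\pi_N\le1/2$ and $\kappa\ge400C_0\Lambda$. By Markov's inequality, with probability at least $0.99$ the data contain at most $\kappa B/4$ ones.

On that event, every expert has at least $B/2$ blocks with $u\le\kappa$ and $v\le4m/B$. In these blocks $v\pi_N\le\kappa/16$.

Expand $(1-\pi_t)^v$ through degree $\kappa-1$. Lemma A annihilates the resulting polynomial in the numerator of (7). The remainder is at most $(v\pi_N)^\kappa/\kappa!\le(e/16)^\kappa$. In the denominator, $(1-\pi_t)^v\ge e^{-\kappa/8}$.

Each such factor is thus at most $e^{-\kappa}$ in absolute value, and all other factors are at most one. The product is at most $e^{-\kappa B/2}\le\varepsilon_m$. ∎

## B. Proof of Proposition 2

We adapt the polynomial method for element distinctness (Aaronson & Shi, 2004; Ambainis, 2005), using the small-range distributions of Zhandry (2012).

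Let $D=\lfloor n/(3\log n)\rfloor$, let $\Lambda$ be a large constant, and put $Q=D^2/(2\Lambda)$. Let $N$ be the largest integer with $4N^3\sum_{j\le N}1/j\le Q$. Then $N\asymp n^{2/3}/\log n$.

Put $\rho_t=\lceil Q/t^2\rceil$, with $\rho_0=\infty$, and $x_t=Q/\rho_t$. Since $t^2-t^4/Q\le x_t\le t^2$, Lemma A applies. Draw $t$ from its distribution.

Throw $D$ balls independently into $\rho_t$ boxes, with every ball alone if $t=0$. Give the occupied boxes distinct uniformly random names in $\{1,\dots,D\}$. Let $P$ be the law of the box name of a uniformly chosen ball. The parameter is $(t,P)$, observations are i.i.d. from $P$, and the two targets are $\pm(-1)^t$.

**Information gain.** Let $Y$ be the number of unused names. It is at most the number of colliding pairs, so $\mathbb EY\le\Lambda\,\mathbb Et^2=O(1)$.

Given $Y$, the law $P$ is determined by the $Y$ unused names and the locations of $Y$ surplus balls. There are at most $D^{2Y}$ possibilities. The entropy of $(t,P)$ is therefore $O(\log n)$, and so is the information gain.

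**The full prediction.** Every used name is observed with probability at least $1-De^{-n/D}=1-o(1)$, in which case the data reveal $Y$. For each fixed $t$, the Poisson limit in the birthday problem gives $Y\Rightarrow{\rm Poisson}(\Lambda t^2)$.

Inequality (6) also holds for Poisson variables, and $\mathbb Et^2\le C_0$ makes the laws of $t$ tight. For large $\Lambda$ and $n$, the data thus determine $t$ with probability at least $0.99$.

**The experts.** A prescribed partition of $j$ distinct balls into $v$ occupied boxes has probability

$$\rho_t^{-(j-v)}\prod_{l=1}^{v-1}(1-l/\rho_t).$$

This is a polynomial in $x_t$ of degree $j-1$. Given that partition, the law of the names does not depend on $t$. Averaging over the chosen balls shows that any sequence of at most $m$ observations has conditional probability equal to a polynomial in $x_t$ of degree less than $m$.

For $m\le N/2$, Lemma A makes the target uniform given any such sequence of positive probability. This includes repeated and synthetic observations. The reports coincide in the two models, and the triangle inequality completes the proof. ∎

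## C. Proof of Proposition 3

Let $\theta_0$ be the parameter that generated the data, and let $\Pi_{\rm full}$ be the full posterior. Define

$$W=\prod_{i\in b}\sqrt{r_i},\qquad V=\int W\,d\Pi_a,\qquad H^*=-\sum_{i\notin a}c_i\log r_i,$$

$$Z=\mathbb E_ce^{-H^*},\qquad \bar Z=\mathbb E_ce^{-H},\qquad J=\mathbb E_ce^{\lambda H}.$$

The communication posterior is $W\Pi_a/V$, and $\Pi_{\rm full}$ has density $e^{-H^*}/Z$ with respect to it. Moreover, $\hat p/p(\mathcal D)=A_{\hat h}(\Xi)/Z$. For a signed measure, $\|\cdot\|$ denotes the total mass of its absolute value.

### Step 1: information bounds

We begin with the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). Conditional independence gives

$$I(\theta;z_i|z_S,z_j)=I(\theta;z_i|z_S)-I(z_j;z_i|z_S).$$

When observations arrive in random order, their expected information increments are therefore nonincreasing. The increments sum to at most $I$, so

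$$\mathbb E\sum_{i\notin a}\log r_i(\theta_0)\le nI/n_c.\tag{8}$$

Each summand has nonnegative expectation given $a$, since that expectation is a conditional mutual information. Put

$$\iota=\log\frac{d\Pi_{\rm full}}{d\Pi_a}(\theta_0),\qquad U=\log\frac{W(\theta_0)}V,$$

$$G=\lambda H^*(\theta_0),\qquad \Phi=\lambda\sum_{i\notin a}\big(\log r_i(\theta_0)-1\big)_+.$$

We claim that

$$\mathbb E|\iota|,\ \mathbb E|U|,\ \mathbb E|G|\le I+2,\qquad \mathbb E\Phi\le I.\tag{9}$$

- For $\iota$, use $\mathbb E\iota\le I$ and $\mathbb Ee^{-\iota}\le1$.
- For $U$, Hellinger affinities are at most one, so $\mathbb Ee^{-U}\le1$. Given the data, $\theta_0$ has law $\Pi_{\rm full}$. The variational formula for relative entropy then gives
$$\mathbb EU_+\le\mathbb E\log(1+W(\theta_0)/V)\le\mathbb E\,{\rm KL}(\Pi_{\rm full}\|\Pi_a)+\log2\le I+\log2.$$
- For $G$, the variables $r_i(\theta_0)^{-1}$ are conditionally independent with means at most one. Jensen's inequality gives $\mathbb Ee^G\le1$, and (8) gives $\mathbb E(-G)\le I$.
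- For $\Phi$, integrate $r(\log r-1)_+\le r\log r-r+1$ against the predictive law of $z_i$ given $z_a$, and use (8).

The identity

$$-H^*(\theta_0)-\log Z=\iota-U\tag{10}$$

and $\lambda\le1/2$ now imply $\mathbb E|\lambda\log Z|\le2(I+2)$.

### Step 2: an exponential moment under the communication expert

This step uses the connection between fractional posteriors and Hellinger affinity (Walker & Hjort, 2001; Bhattacharya et al., 2019). Put

$$y_i=\sqrt{p_i(z_i|\theta)/p_i(z_i|\theta_0)}.$$

Since $\eta=e^{1-\Gamma}$,

$$r_i(\theta)+\eta\ge r_i(\theta_0)\,(y_i^2+e^{-\Gamma})\min\{1,e/r_i(\theta_0)\}.$$

Consequently $J\le e^{U+G+\Phi}J'$, where

$$J'=\int\prod_{i\in b}y_i^{1-\lambda}\prod_{i\notin a\cup b}(y_i^2+e^{-\Gamma})^{-\lambda}\,\Pi_a(d\theta).$$

We show that $\mathbb EJ'\le1$. For all $y\ge0$,

$$(y^2+e^{-\Gamma})^{-\lambda}\le1+2\lambda(1-y)+16\lambda\Gamma(1-y)^2.\tag{11}$$

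For $y\le1/2$, this holds because the left side is at most $e^{\lambda\Gamma}\le1+2\lambda\Gamma$. For $y\ge1/2$, apply Taylor's theorem to $y^{-2\lambda}$, whose second derivative is at most $32\lambda$.

Fix $a,z_a,\theta_0,\theta$, and put $d_i=1-\mathbb Ey_i\in[0,1]$. Since $\mathbb Ey_i^2\le1$, we have $\mathbb E(1-y_i)^2\le2d_i$. By (11) and Jensen's inequality,

$$\mathbb E(y_i^2+e^{-\Gamma})^{-\lambda}\le e^{34\lambda\Gamma d_i},\qquad \mathbb Ey_i^{1-\lambda}\le1-d_i/2.$$

The set $b$ is still uniformly random. Maclaurin's inequality gives

$$\mathbb E_b\prod_{i\in b}(1-d_i/2)\le\exp\Big(-\frac{n_c}{2n}\sum_{i\notin a}d_i\Big).$$

Because $34\lambda\Gamma=n_c/(2n)$, the two exponential factors cancel. This proves $\mathbb EJ'\le1$, and hence $\mathbb E(\log J)_+\le3(I+2)$.

By Markov's inequality, the event

$$\mathcal E=\{J\le e^L,\ |\lambda\log Z|\le L\}$$

fails with probability at most $5(I+2)/L$.

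### Step 3: polynomial approximation and selection

We use three standard facts about Laguerre polynomials (Szegő, 1975). For $0<s<1$,

$$\sum_{j\ge0}s^j\mathcal L_j(x)=\frac{e^{-xs/(1-s)}}{1-s}.$$

Also, $|\mathcal L_j(x)|\le e^{x/2}$ for $x\ge0$, and $\mathcal L_j(x)>0$ for $x\le0$. These yield

$$|R(u)-e^{-u}|\le s^ke^{\lambda u}\quad(u\ge0),\qquad 0\le R(u)\le e^{-u}\quad(u<0).\tag{12}$$

Let $T(F)=\mathbb E_c[1_F(\xi)e^{-H}]$. On $\mathcal E$, inequality (12) shows that the positive part of $A_h-T$ has mass at most $\Delta_h$. Therefore, for every $h$,

$$\|A_h-T\|\le\bar Z-\big(A_h(\Xi)-2\Delta_h\big).$$

The choice (4) minimizes this bound without knowing $\bar Z$. Inequality (12) also gives

$$\bar Z-A_h(\Xi)\le\Delta_h+\mathbb E_c[e^{-H}1\{H<h\}].$$

Compare $\hat h$ with $h_*=\lfloor-\log Z-L\rfloor-1$. On $\mathcal E$, this integer lies in the search range. Since $s^k\le e^{-\lambda k}\le e^{-5L}$,

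$$\Delta_{h_*}/Z\le s^k\exp\{L+\lambda\log Z+(1+\lambda)(L+2)\}\le e^{-L}.$$

Because $H\le H^*$, we also have

$$e^{-H}1\{H<h_*\}\le e^{-H^*}1\{H^*<h_*+1\}+2(e^{-H}-e^{-H^*}).$$

Finally, $\|T-ZP_{\rm full}\|=\bar Z-Z$. Combining these bounds gives, on $\mathcal E$,

$$\Big\|\frac{A_{\hat h}}Z-P_{\rm full}\Big\|\le3e^{-L}+\Pi_{\rm full}(H^*<-\log Z-L)+3\,\frac{\bar Z-Z}Z.\tag{13}$$

By (9) and (10), the middle term has expectation at most $2(I+2)/L$. For the last term,

$$V(\bar Z-Z)\le\int\Big[\prod_{i\notin a}(r_i+\eta)-\prod_{i\notin a}r_i\Big]d\Pi_a.$$

Given $z_a$, the remaining data have density $VZ$ with respect to the product of their individual predictive laws. Under that product, the $r_i(\theta)$ are independent with means at most one. Expanding the bracket shows that

$$\mathbb E\frac{\bar Z-Z}Z\le(1+\eta)^n-1\le e^{\delta/12}-1.$$

### Step 4: evaluation from finitely many reports

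Put $\alpha=1/(2k)$. The functions $r^u/(1+r)^\alpha$, for $0\le u<\alpha$, span a dense subspace of $C_0([0,\infty))$.

To see this, let a finite signed measure $\mu$ annihilate them. The function

$$u\mapsto\int_{(0,\infty)}r^u(1+r)^{-\alpha}\,d\mu(r)$$

is analytic for $0<{\rm Re}\,u<\alpha$ and vanishes on a real interval, so it vanishes identically. On the line ${\rm Re}\,u=\alpha/2$, it is the Fourier transform of a finite measure in $\log r$. Hence $\mu$ vanishes on $(0,\infty)$. Taking $u=0$ gives $\mu(\{0\})=0$, and the Hahn–Banach theorem proves density.

For each $\zeta\in(0,1)$ we can therefore fix a finite combination $\psi_\zeta$ of these powers $r^u$ with

$$|\psi_\zeta(r)+\log(r+\eta)|\le\zeta(1+r)^\alpha\qquad(r\ge0).$$

Replace $H$ in (3) by $\sum_{i\notin a}c_i\psi_\zeta(r_i)$ and expand. Each monomial involves at most $k$ points, with exponents summing to less than $1/2$. This gives (5).

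The integrand in (3) changes by at most $C'\zeta(1+\sum_ir_i)^{1/2}$, uniformly over the search range. Here $C'$ depends only on $n,n_c,I,\delta$. Since $\int r_i\,d\Pi_a=1$, the Cauchy–Schwarz inequality gives

$$\mathbb E_c\Big(1+\sum_ir_i\Big)^{1/2}\le\frac{\sqrt{(n+1)Z_{1_a}Z_{1_{a\cup b}}}}{Z_{w^c}}.$$

This also proves that (3) is finite. The right side is available from three reports, so the committee can choose $\zeta$ to achieve error $e^{-L-L/\lambda}$.

On $\mathcal E$, that error is at most $e^{-L}Z$. Using the approximations for both selection and output adds at most $3e^{-L}$ to (13).

### Step 5: conclusion

If a signed measure is within $\epsilon$ of a probability measure in $\|\cdot\|$, its mass is within $\epsilon$ of one. Its normalized positive part is within $\epsilon$ in total variation distance. Both expectations in the proposition are therefore at most

$$\frac{7(I+2)}L+6e^{-L}+3(e^{\delta/12}-1)<\delta.$$

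For the last assertion, take $n_c=\lceil\sqrt{n(I+2)\Gamma/\delta}\rceil$. If this exceeds $n/2$, one expert holding all the data already meets the size bound. ∎

## D. Proof of Proposition 4

Keep $L$ from (2). We may assume $L\le n$, since otherwise one expert holding all the data suffices. In Step 3, replace the communication posterior by $\Pi$ and put

$$H^*=-\sum_i\log p_i(z_i|\theta),\qquad Z=p(\mathcal D)\in[\gamma^n,1].$$

Truncate $-\log v=\sum_{j\ge1}(1-v)^j/j$ to a polynomial $\psi$ with error at most $\delta/(12n)$ on $[\gamma,1]$. Its degree is $O_\gamma(\log(n/\delta))$. Then $H=\sum_i\psi(p_i(z_i|\theta))$ satisfies

$$0\le H\le H^*\le n\log(1/\gamma),\qquad \bar Z/Z\le e^{\delta/12}.$$

We use the random-walk form of the Chebyshev expansion (see Sachdeva & Vishnoi, 2014). Put $N=n\log(1/\gamma)+4L$, and let $S$ be the difference of two independent Poisson$(N/2)$ variables. Its generating function gives

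$$e^{-u}=\mathbb E\,T_{|S|}(1-u/N)\qquad(u\le2N).$$

Take $k=\lceil\sqrt{12NL}\rceil\le2N$, and define

$$R(u)=\mathbb E\big[T_{|S|}(1-u/N)\,1\{|S|\le k\}\big].$$

For $u<0$ we have $0\le R(u)\le e^{-u}$. For $0\le u\le2N$, Chernoff's bound gives

$$|R(u)-e^{-u}|\le\Pr(|S|>k)\le2e^{-k^2/(4N)}\le2e^{-3L}.$$

Search over integers $-L-2\le h\le n\log(1/\gamma)$, with $\Delta_h=2e^{-3L-h}$. Then $H-h\le2N$ always holds, $h_*$ lies in the range, and $\Delta_{h_*}/Z\le e^{-L}$. The derivation of (13) therefore applies without an exceptional event.

The middle term of (13) has expectation at most $(I+2)/L$, because $-H^*(\theta_0)-\log Z$ is the information density. The expected error is thus at most $\delta$.

Finally, $R(H-h)$ is a polynomial of total degree at most $k\deg\psi$ in the likelihood values. Each $A_h$ is consequently a finite linear combination of measures $Z_wP_w$ from plain experts of the stated length. ∎
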